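# Noise-Free Stabilizability Implies Robust Stabilizability for Compact Families of Unknown Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether noise makes an unknown discrete-time switched linear system harder to stabilize. The plant is an unknown member of a known compact, shift-invariant family of linear time-varying systems, a setting that covers dwell-time, average dwell-time and drifting models. Suppose that some causal output-feedback controller drives the state and the input to zero when the data are exact. It is shown that another controller then achieves exponential input-to-state stability with a linear gain, under process and measurement noise of any unknown size. Neither dwell time nor decay rate is lost. As an application, for $n$ measured states, $m$ inputs and any compact set of modes, dwell time $2n+m$ suffices to match the infimal decay rate of a controller that is told the active matrices. An example shows that $2n+m-1$ does not suffice in general. Finally, when the state is measured, one controller that knows only $n$ and $m$ achieves input-to-state practical stability for every stabilizable compact family, and no controller with this property can avoid an offset. The results concern deterministic controllers and give no bound on their complexity.

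## 1 Introduction

Since the first convergence proofs of adaptive control, the control of unknown systems has advanced in two stages. A scheme is first shown to work with exact data, and it is then redesigned to survive noise. The second stage is not a formality, because schemes that converge in the ideal case can be destabilized by small perturbations (Rohrs et al., 1985). Data-driven control has followed the same path. The fundamental lemma (Willems et al., 2005) led first to exact-data designs (De Persis and Tesi, 2020) and then to regularized designs for noisy data (De Persis and Tesi, 2021).

The second stage is particularly hard for switched systems with unknown modes and an unknown switching signal. Old data may describe a mode that is no longer active, so the controller must keep learning in closed loop. It must also decide whether a prediction error comes from a switch or from noise.

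Several works address this problem. Rotulo et al. (2022) obtained exponential stability from exact data under sufficiently slow switching. Liu et al. (2023), the starting point of the present paper, showed that noise can destroy the rank condition behind that design. They proposed a switched controller and established input-to-state practical stability (ISpS) when the noise is small and the dwell time is long, with thresholds that depend on the modes. Eising et al. (2023) obtained practical stability using offline data from every mode. Yu et al. (2023) obtained bounded states from a known noise bound and a known polytope of stabilizable models, when the total parameter variation is bounded or sublinear. The strongest type of guarantee is the linear-like bound of Miller (2017) and Miller and Shahab (2018). It holds for specific adaptive controllers and compact sets of time-invariant plants, and it persists under sufficiently slow variation (Shahab and Miller, 2019). For known modes, Alves Lima et al. (2026) studied whether stabilization requires controller memory.

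Each robust result above analyzes one design and restricts the time variation as that design requires. They leave open whether noise itself imposes any restriction. The aim of this paper is to show that, on compact families, it imposes none. The contributions are as follows.

- **c1)** For every compact shift-invariant family of linear plants, noise-free convergence under some output-feedback controller is equivalent to exponential input-to-state stabilizability with a linear gain, at the same rate (Theorem 3.1). No uniformity, regularity or excitation is required of the noise-free controller.
- **c2)** With measured state, a compact set of modes and dwell time at least $2n+m$, unknown modes, hidden switching and noise together cost nothing in infimal decay rate (Theorem 3.2). The number $2n+m$ is sharp over compact mode sets, for all $n$ and $m$ (Proposition 4.1).
- **c3)** With measured state, a single controller achieves ISpS for all stabilizable compact families (Theorem 3.3). This solves the problem of Liu et al. (2023) for every noise level and every dwell time $\tau\ge 2n+m$. For such a controller an offset is unavoidable (Proposition 4.2).

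Several ingredients are borrowed. The central step combines the argument for open games (Gale and Stewart, 1953) with compactness. It is in the spirit of the uniformity lemma of Fenichel (1971) and of the passage from controllability to feedback in Clarke et al. (1997). The scale update combines zooming (Brockett and Liberzon, 2000; Liberzon and Nešić, 2007) with a norm observer (Sontag and Wang, 1997). Theorem 3.2 uses the excitation rule of van Waarde (2022) and Gramlich and Ebenbauer (2022), and a value-function norm of the kind used by Hu et al. (2017). The enumeration of controllers in Theorem 3.3 goes back to Mårtensson (1985).

*Notation:* $\mathbb N=\{0,1,\dots\}$. The Euclidean and spectral norms are written $\|\cdot\|$, the transpose of $M$ is $M'$, and $a^+=\max\{a,0\}$. The letter $c$ denotes a positive constant that may change from line to line and never depends on the trajectory. An input sequence is *persistently exciting of order $L$* if its block Hankel matrix of depth $L$ has full row rank.

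## 2 Preliminaries and Problem Formulation

### 2.1 Facts on LTI systems

**Lemma 2.1** (Willems et al., 2005). *Let $(A,B,C)$ have order $n$, with $(A,B)$ controllable. Take a noise-free input-output trajectory whose input is persistently exciting of order $L+n$. Its windows of length $L$ span the set of all input-output trajectories of length $L$.*

Two facts on deadbeat control are also used. First, for every pair $(A,B)$ there is a gain $K$ such that $(A+BK)^n$ vanishes on the reachable subspace.

Second, let $x(k+1)=Fx(k)+b\,\omega(k)$ be controllable with scalar input $\omega$, and write $P=[F\ \ b]$. Let $g_P$ be the last row of $[b\ \ Fb\ \cdots\ F^{n-1}b]^{-1}$, and put $h_P=g_PF^{n-1}$ and $K_P=-h_PF$. These row vectors are smooth in $P$, and $F+bK_P$ is nilpotent (Ackermann, 1972). Directly from the definitions,

$$h_Pb=1,\qquad g_P\,x(k+n-1)=h_P\,x(k)\quad\text{for all inputs.}\tag{1}$$

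### 2.2 Switched system and problem formulation

Consider

$$x(k+1)=A_kx(k)+B_ku(k)+d(k),\qquad y(k)=C_kx(k)+v(k),\tag{2}$$

with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$ and $y(k)\in\mathbb R^{n_y}$. Write $\theta_k=(A_k,B_k,C_k)$, $w=(d,v)$ and $\|w(k)\|=\max\{\|d(k)\|,\|v(k)\|\}$. The state is called *measured* if $C_k=I$ throughout. In that case $v$ may still be nonzero, and modes are written as pairs $(A,B)$. A *controller* is any sequence of maps $u(k)=\kappa_k(y(0),\dots,y(k))$.

**Assumption 2.1** (Unknown system). The sequence $\theta=(\theta_k)_{k\in\mathbb N}$, the initial state and the noise are unknown. No bound on the noise is available.

**Assumption 2.2** (Compact family). The sequence $\theta$ belongs to a nonempty set $\mathcal P$ that is uniformly bounded, closed under pointwise limits, and invariant under the shift $(\theta_0,\theta_1,\dots)\mapsto(\theta_1,\theta_2,\dots)$.

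Such a set is compact in the product topology and is called a *compact family*. Except in Section 3.5, the controller may depend on $\mathcal P$.

For the main example, let $\Theta$ be a nonempty compact set of modes. Call $k\geq1$ a switching instant if $\theta_k\ne\theta_{k-1}$. Let $\mathcal P(\Theta,\tau)$ consist of the $\Theta$-valued sequences whose switching instants are at least $\tau$ apart. This is a compact family, because two close switching instants of a limit are also switching instants of the approximating sequences. Average dwell-time constraints with a fixed chatter bound, drift constraints $\|\theta_{k+1}-\theta_k\|\le\varepsilon$, and switching along a finite graph also give compact families. In the following two definitions, $\lambda\in(0,1]$.

**Definition 2.1** (Exact data). $\mathcal P$ is *stabilizable from exact data at rate $\lambda$* if some controller gives

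$$\lambda^{-k}\big(\|x(k)\|+\|u(k)\|\big)\to0$$

whenever $w=0$, $\theta\in\mathcal P$ and $\|x(0)\|\le1$. If the state is measured, only $\liminf_k\lambda^{-k}\|x(k)\|=0$ is required.

**Definition 2.2** (Noisy data). $\mathcal P$ is *robustly stabilizable at rate $\lambda$* if there are a controller, a constant $c$ and $\mu\in(0,\lambda)$ such that, for all $\theta\in\mathcal P$, $x(0)$, $w$ and $k$,

$$\|x(k)\|+\|u(k)\|\le c\mu^k\|x(0)\|+c\max_{0\le j\le k}\mu^{k-j}\|w(j)\|.\tag{3}$$

**Definition 2.3** (ISpS; Jiang et al., 1994). The closed loop is *ISpS on $\mathcal P$* if there are $\alpha\in\mathcal{KL}$, $\beta\in\mathcal K$ and $c_0\ge0$ such that, for all $\theta\in\mathcal P$, $x(0)$, bounded $w$ and $k$,

$$\|x(k)\|\le\alpha(\|x(0)\|,k)+\beta\big(\sup\nolimits_j\|w(j)\|\big)+c_0 .$$

For $\lambda=1$, Definition 2.1 asks only for convergence along each noise-free trajectory. Definition 2.2 asks for the kind of bound that a stable linear system satisfies.

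**Problem 1.** Under Assumptions 2.1 and 2.2, determine when $\mathcal P$ is robustly stabilizable.

## 3 Robust Data-driven Switched Control

Three questions arise. i) Can an arbitrary noise-free controller be made robust? ii) Which dwell time is then needed? iii) What remains possible if $\mathcal P$ is unknown? Sections 3.1–3.3 answer the first question, and Sections 3.4 and 3.5 answer the other two. The lemmas are proved in the Appendix.

### 3.1 Robust data-driven controller

In this subsection and the next, $\mathcal P$ is stabilizable from exact data at rate $1$, by a controller $\kappa$. The first component of the robust controller bounds the size of the state from data.

**Lemma 3.1.** *There are numbers $a_\ell\to0$ and $c_\ell$, and continuous, positively homogeneous functions $N_\ell\ge0$ of $y(0),\dots,y(\ell),u(0),\dots,u(\ell-1)$, with two properties.*

1. *Every trajectory of (2) with $\theta\in\mathcal P$, under any input, satisfies*
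$$\|x(\ell)\|\le a_\ell\|x(0)\|+N_\ell+c_\ell\max_{j\le\ell}\|w(j)\|.\tag{4}$$
2. *Under $\kappa$, every noise-free trajectory with $\theta\in\mathcal P$ and $\|x(0)\|\le1$ has $\liminf_\ell N_\ell=0$.*

*If the state is measured, one can take $a_\ell=0$ and $N_\ell=\|y(\ell)\|$.*

Fix $L\ge1$ such that $a_\ell\le1/8$ for all $\ell\ge L$. If the state is measured, take $L=1$.

The second component is a *decision tree*. This is a finite rooted tree whose edges are ordered and labelled by open balls in $\mathbb R^{n_y}$ with rational centres and radii. Every node other than the root and the leaves carries an input vector.

A run starts at the root. At each time it reads the measurement and follows the first outgoing edge whose ball contains it. If there is no such edge, or if the new node is a leaf, the run stops. Otherwise the input at the new node is applied.

An *episode at scale $s>0$* is a run that reads $y/s$ and applies $s$ times the stored inputs. If the run stops after fewer than $L$ steps, zero inputs are appended until $L$ steps have elapsed. An episode at scale $0$ consists of $L$ zero inputs. For a fixed tree, every episode lasts between $L$ and some $T$ steps and has $\|u\|\le cs$.

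The controller runs consecutive episodes, starting with $t_0=0$ and $s_0=0$. Episode $i$ starts at time $t_i$, has scale $s_i$ and ends at time $t_{i+1}$. The measurement $y(t_{i+1})$ is the last one of episode $i$ and the first one of episode $i+1$. The scale is updated by

$$s_{i+1}=\tfrac14s_i+2N^{(i)},\tag{5}$$

where $N^{(i)}$ is $N_{t_{i+1}-t_i}$ evaluated on the unscaled data of episode $i$. The controller stores only the scale and the data of the current episode.

### 3.2 Existence of the decision tree

The controller $\kappa$ may be discontinuous, use unbounded memory, and learn from arbitrarily small signals. Nevertheless, it can be replaced by a finite tree that has a noise margin.

**Lemma 3.2.** *There are a decision tree and $\delta>0$ with the following property. If $\theta\in\mathcal P$, $\|x(0)\|\le1$, and $\|w\|\le\delta$ during the run, then the run reaches a leaf at a time $\ell\ge L$ with $N_\ell<1/8$.*

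The proof does not perturb $\kappa$. It shows that if no such tree existed, one could construct a single noise-free trajectory on which $\kappa$ fails.

### 3.3 Stability analysis

**Theorem 3.1.** *Let $\mathcal P$ be a compact family and $\lambda\in(0,1]$. Then $\mathcal P$ is stabilizable from exact data at rate $\lambda$ if and only if it is robustly stabilizable at rate $\lambda$.*

**Proof.** Bound (3) implies exact-data stabilizability because $\mu<\lambda$. For the converse, first let $\lambda=1$, and use the controller (5) with the tree of Lemma 3.2. Define

$$e_i=\big(\|x(t_i)\|-s_i/2\big)^+,\qquad \bar w_i=\max_{t_i\le j\le t_{i+1}}\|w(j)\|.$$

By shift invariance, Lemmas 3.1 and 3.2 apply to each episode.

*Step 1: The excess $e_i$ contracts in every episode.* By (4) and (5),

$$\|x(t_{i+1})\|\le\tfrac18\big(\tfrac12s_i+e_i\big)+N^{(i)}+c\bar w_i\le\tfrac12s_{i+1}+\tfrac18e_i+c\bar w_i .$$

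Hence

$$e_{i+1}\le\tfrac18e_i+c\bar w_i.\tag{6}$$

*Step 2: The scale contracts unless it is already small.* Suppose that $s_i>0$, $e_i\le s_i/2$ and $\bar w_i\le\delta s_i$. Then $\|x(t_i)\|\le s_i$, so Lemma 3.2 applies to the trajectory divided by $s_i$. It gives $N^{(i)}<s_i/8$, and thus $s_{i+1}\le s_i/2$.

In every other case, $s_i\le2e_i+\bar w_i/\delta$. The episode lasts at most $T$ steps, the matrices are bounded, and $\|u\|\le cs_i$. All signals of the episode, and hence $s_{i+1}$, are therefore at most $c(s_i+e_i+\bar w_i)$. Combining the two cases, there is a constant $H>0$ with

$$s_{i+1}\le\tfrac12s_i+H(e_i+\bar w_i).\tag{7}$$

*Step 3: The bound (3).* Put $V_i=s_i+3He_i$, so that $V_0=3H\|x(0)\|$. By (6) and (7), $V_{i+1}\le V_i/2+c\bar w_i$. For $t_i\le k<t_{i+1}$ this yields

$$\|x(k)\|+\|u(k)\|\le c\,2^{-i}\|x(0)\|+c\sum_{r<i}2^{-(i-r)}\bar w_r+c\max_{t_i\le j\le k}\|w(j)\| .$$

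Let $\mu=(3/4)^{1/T}$. If $t_r\le j\le t_{r+1}$ with $r<i$, then $k-j\le(i-r+1)T$, so

$$2^{-(i-r)}\le(2/3)^{i-r}\mu^{k-j-T}.$$

Likewise $2^{-i}\le\mu^{k-T}$. Summing the geometric series gives (3).

*Step 4: General $\lambda$.* The signals $\lambda^{-k}x$, $\lambda^{-k}u$ and $\lambda^{-k}y$ obey (2) with matrices $(A_k/\lambda,B_k/\lambda,C_k)$ and noise $(\lambda^{-k-1}d,\lambda^{-k}v)$. These matrices form a compact family that is stabilizable from exact data at rate $1$. Applying Steps 1–3 to it and undoing the weights gives (3) with rate $\lambda\mu<\lambda$. ∎

**Remark 3.1** (Unmodelled dynamics). Suppose that

$$\|w(k)\|\le\|w_0(k)\|+\varepsilon\max_{j\le k}\mu^{k-j}\big(\|x(j)\|+\|u(j)\|\big),$$

with $c\varepsilon<1$ for the constant $c$ in (3). Multiply (3) by $\mu^{-k}$ and take running maxima. This gives (3) again, with $w_0$ in place of $w$ and $c/(1-c\varepsilon)$ in place of $c$. Thus the same controller tolerates small, arbitrarily time-varying parameter errors and small stable unmodelled dynamics; compare Shahab and Miller (2019).

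**Remark 3.2** (Linearity). Theorem 3.1 has no direct nonlinear analogue. A scalar plant with one unknown parameter multiplying a known nonlinearity can be identified from one exact informative sample. With bounded noise, global stabilization can be impossible once the nonlinearity has polynomial growth of order four (Li and Xie, 2006).

### 3.4 Dwell-time conditions

By Theorem 3.1, it is enough to design for exact data. The benchmark here is a *scheduled controller*, which at time $k$ knows $x(0),\dots,x(k)$ and also $\theta_0,\dots,\theta_k$.

**Theorem 3.2.** *Let the state be measured, let $\Theta$ be a compact set of pairs $(A,B)$, and let $\tau\ge2n+m$ and $\lambda\in(0,1]$. The following are equivalent.*

*(a) There are a scheduled controller, a constant $c$ and $\nu\in(0,\lambda)$ such that $\|x(k)\|\le c\nu^k\|x(0)\|$ on all noise-free trajectories of $\mathcal P(\Theta,\tau)$.*

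*(b) $\mathcal P(\Theta,\tau)$ is robustly stabilizable at rate $\lambda$.*

*If every pair in $\Theta$ is controllable, both statements hold for every $\lambda$.*

The equivalence does not assume controllability. Its proof uses two lemmas.

**Lemma 3.3.** *Suppose that (a) holds and $\mu\in(\nu,\lambda)$. There are a norm $W$ and $\eta\in(0,1)$ with the following property. For every $(A,B)\in\Theta$ and every $x$, the time-invariant system $(A,B)$ has a noise-free state-input trajectory $(\xi,\bar u)$ with $\xi(0)=x$ and*

$$W(\xi(j))\le(1-\eta)\mu^jW(x)\qquad\text{for all }j\ge\tau .$$

Write $z(k)=(x(k),u(k))$ and $Z(j,k)=\operatorname{span}\{z(j),\dots,z(k-1)\}$, with $Z(k,k)=\{0\}$. Call $u(k)$ *exciting* if $z(k)\notin Z(j,k)$ for every $j\le k$ such that $\{x(k)\}\times\mathbb R^m\not\subset Z(j,k)$.

**Lemma 3.4.** *At every time, the exciting inputs are dense in $\mathbb R^m$. Suppose that $w=0$, all inputs are exciting, and the mode is constant on $[k_1,k_2)$ with $k_2\ge k_1+n+m$. Then $z(k)\in Z(k_1,k_1+n+m)$ for all $k\in[k_1,k_2)$.*

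**Proof of Theorem 3.2.** Clearly (b) implies (a). Assume (a), and take $\mu$, $W$ and $\eta$ from Lemma 3.3. By Theorem 3.1, it suffices to build an exact-data controller with $\liminf_k\lambda^{-k}\|x(k)\|=0$. If $x(0)=0$, apply $u\equiv0$. Assume from now on that $x(0)\neq0$.

*Step 1: The controller.* Let $b=\max_{t<\tau}\mu^{-t}W(x(t))$, and call a time $t$ *settled* if $W(x(t))\le b\mu^t$. All times $t<\tau$ are settled, so this property can be checked causally.

A *candidate* at time $k$ consists of a settled time $t\le k$ and a pair $(\hat A,\hat B)\in\Theta$ such that

$$x(j+1)=\hat Ax(j)+\hat Bu(j)\qquad\text{for }t\le j<k.$$

The controller keeps its candidate for as long as it remains one. Otherwise it adopts a candidate with the smallest $t$. If there is no candidate, it applies any exciting input.

On adopting a candidate, it fixes a trajectory $(\xi,\bar u)$ of $(\hat A,\hat B)$ from $x(t)$, as in Lemma 3.3. It also fixes a gain $K$ such that $M=\hat A+\hat BK$ has $M^n=0$ on the reachable subspace of $(\hat A,\hat B)$. It then applies

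$$u(k)=\bar u(k-t)+K\big(x(k)-\xi(k-t)\big)+\epsilon(k).$$

By Lemma 3.4, $\epsilon(k)$ can be chosen so that $u(k)$ is exciting and

$$W\big(M^i\hat B\epsilon(k)\big)\le\frac{\eta}{n}\,\mu^{k+n}\,W(x(0)),\qquad0\le i<n.\tag{8}$$

*Step 2: Settled times propagate.* Let $k_1$ be settled, and let the mode be constant on $[k_1,k_2)$, where $k_1+\tau\le k_2\le\infty$. We show that every $k$ with $k_1+\tau\le k\le k_2$ is settled.

The time $k_1$ together with the true mode is a candidate throughout $[k_1,k_2]$. Consider the candidate $(t,\hat A,\hat B)$ in use at time $k_1+n+m$. It was either adopted by time $k_1$, or adopted later with minimal $t$. In both cases $t\le k_1$.

This candidate therefore agrees with the true mode on $Z(k_1,k_1+n+m)$. By Lemma 3.4, it remains a candidate up to time $k_2$. In particular, it generates the inputs at times $k-n,\dots,k-1$, since $k-n\ge k_1+n+m$.

On $[t,k]$, both $x(\cdot)$ and $\xi(\cdot-t)$ are trajectories of $(\hat A,\hat B)$ starting from $x(t)$. Their difference lies in the reachable subspace, so

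$$x(k)-\xi(k-t)=\sum_{i=0}^{n-1}M^i\hat B\,\epsilon(k-1-i).$$

Lemma 3.3 and (8) now give

$$W(x(k))\le(1-\eta)\mu^{k-t}\,b\mu^t+\eta\, b\mu^k=b\mu^k .$$

*Step 3: Conclusion.* Start from the first switching instant if it is smaller than $\tau$, and from time $0$ otherwise. This time is settled. By Step 2, so is every later switching instant. If the switching stops, all sufficiently large times are settled. In either case there are infinitely many settled times, and (b) follows from $\mu<\lambda$.

Finally, suppose that all pairs are controllable. At time $0$ and at each switch, a scheduled controller can start the minimum-norm input that steers the state to zero in $n$ steps. The state vanishes by time $2n$, and the transient is uniformly bounded by compactness. So (a) holds for every $\nu>0$. ∎

Theorem 3.1 applies equally when only outputs are available.

**Corollary 3.1.** *Let $\Theta$ be a compact set of controllable and observable triples $(A,B,C)$, and let $\tau\ge2(m+2)(2n+1)$. Then $\mathcal P(\Theta,\tau)$ is robustly stabilizable at every rate $\lambda\in(0,1]$.*

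**Proof.** Let $w=0$. Fix an input of length $N=(m+1)(2n+1)-1$ that is persistently exciting of order $2n+1$. Divide time into blocks of length $N+n$, and put $\gamma=(\lambda/2)^{N+n}$.

In block $i$, first apply $\gamma^i$ times this input. Choose a triple in $\Theta$ and an initial state that reproduce the $N$ observed outputs. Then apply the minimum-norm input that steers this model to zero in $n$ steps. If no model fits, apply zero. By compactness, all signals in the block are at most $c(\|x_i\|+\gamma^i)$, where $x_i$ is the true state at its start.

Suppose that the mode is constant on the block. By Lemma 2.1, the model and the mode have the same input-output trajectories of length $n+1$. By observability, they then have the same trajectories of every length. The model produces zero output under zero input after the block, so the true mode would do the same. Observability gives $x_{i+1}=0$.

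Since $\tau\ge2(N+n)$, the mode is constant on at least one of any two consecutive blocks. Hence $\|x(k)\|+\|u(k)\|=O((\lambda/2)^k)$, and Theorem 3.1 applies. ∎

### 3.5 Control without prior bounds

**Theorem 3.3.** *Let the state be measured. There is one controller, depending only on $n$ and $m$, whose closed loop is ISpS on every compact family that is stabilizable from exact data at rate $1$. In particular, it is ISpS on $\mathcal P(\Theta,\tau)$ for every finite or compact set $\Theta$ of controllable pairs and every $\tau\ge2n+m$. The functions $\alpha,\beta$ and the offset $c_0$ depend on the family.*

**Proof.** Here $L=1$ and $N_\ell=\|y(\ell)\|$. Rounding the inputs of the tree in Lemma 3.2 has the same effect as a small extra disturbance. After reducing $\delta$, we may therefore assume that these inputs are rational and that $\delta\le1$. There are countably many trees with rational inputs. List them as $\mathcal T_1,\mathcal T_2,\dots$ so that each occurs infinitely often.

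*Step 1: The controller.* Let $r_i=\|y(t_i)\|$ and $j_0=1$. Episode $i$ uses $\mathcal T_{j_i}$ at scale $2r_i$. It *succeeds* if $r_{i+1}\le r_i/2$ and *fails* otherwise. Put $j=j_i$ after a success and $j=j_i+1$ after a failure. Set $j_{i+1}=j$ if $j\le r_{i+1}+1$, and otherwise *reset* to $j_{i+1}=1$. Thus $j_i\le r_i+1$ at all times.

*Step 2: Return to a bounded set.* Fix a family, and let $\mathcal T_{j^*}$ be its tree, with margin $\delta$. Put $\bar w=\sup_k\|w(k)\|$ and $\bar r=\max\{j^*,\bar w/\delta\}$. If $r_i\ge\bar r$, then $\|x(t_i)\|\le2r_i$ and $\bar w\le\delta r_i$. By Lemma 3.2, an episode that uses this tree then succeeds.

We claim that there is a nondecreasing function $\Gamma$, depending only on the family, with the following property. If $r\ge\max\{r_i,\bar r\}$, then the first $i'>i$ with $r_{i'}<\bar r$ exists, $t_{i'}-t_i\le\Gamma(r)$, and $\|x\|\le\Gamma(r)$ on $[t_i,t_{i'}]$.

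Let $J$ be the least index exceeding $r+1$ with $\mathcal T_J=\mathcal T_{j^*}$. Then $j_i<J$ and $j^*<J$. Before episode $i'$, the index cannot pass $J$, because $\mathcal T_J$ succeeds. After a reset it cannot pass $j^*$, and no second reset occurs because $j^*\le\bar r$. So there are at most $J+j^*$ failures.

There are constants $T_J$ and $G_J\ge1$, nondecreasing in $J$, such that an episode $l$ with index at most $J$ lasts at most $T_J$ steps and has all its signals bounded by $G_J\max\{r_l,r\}$. Hence $r_l\le G_J^{J+j^*}r$ for $i\le l\le i'$. Each success halves $r_l$, and $\bar r\ge1$. The number of consecutive successes is therefore also bounded in terms of $r$. This proves the claim.

*Step 3: ISpS.* Apply the claim at $i=0$ with $r=2\max\{\|x(0)\|,\bar r\}$, and then repeatedly with $r=\bar r$. If $\|x(0)\|\le\bar r$, then $\|x(k)\|\le\Gamma(2\bar r)$ for all $k$. Otherwise $\|x(0)\|>1$, and $\|x(k)\|$ is at most $\Gamma(2\|x(0)\|)$ up to a time not exceeding $\Gamma(2\|x(0)\|)$, and at most $\Gamma(\bar r)$ afterwards.

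Choose $\beta_1\in\mathcal K$ with $\beta_1(a)\ge\Gamma(2a)$ for $a\ge1$. Definition 2.3 then holds with

$$\alpha(a,k)=\beta_1(a)\,2^{\beta_1(a)-k},\qquad\beta(a)=\beta_1(a/\delta),\qquad c_0=\beta_1(j^*).$$

The assertion on controllable pairs follows from Theorem 3.2. ∎

**Remark 3.3** (Relative to Liu et al., 2023). That work assumes finitely many controllable modes, offline data, small noise, and a mode-dependent dwell time exceeding $2((n+1)m+n)-1$. Theorem 3.3 needs neither offline data nor small noise, and allows $\tau=2n+m$. For their flight control example, where $n=m=2$, the dwell-time requirement drops from more than $15$ to $6$.

Their observation that noise can destroy excitation remains valid. Here episodes are allowed to fail, and the proof of (7) shows that failure occurs only when the scale is already bounded by the noise and the decaying excess. On the other hand, their controller is computed by a semidefinite program, whereas no bound is given here on the size of the tree or on the gain.

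## 4 Examples

Two analytical examples show that the dwell time in Theorem 3.2 and the offset in Theorem 3.3 cannot be improved in general.

### 4.1 Dwell time $2n+m-1$ is insufficient

**Proposition 4.1.** *Let $n,m\ge1$ and $\tau_0=2n+m-1$, and let the state be measured. There is a compact set $\Theta$ with the following properties.*

1. *Every $(A,B)\in\Theta$ has a gain $K$ with $\|K\|\le1$ and $\|A+BK\|\le3/4$. So a scheduled controller stabilizes $\Theta$ under arbitrary switching.*
2. *For every controller and every $x(0)\ne0$, there is a sequence of controllable modes in $\Theta$, switching only at multiples of $\tau_0$, whose noise-free trajectory satisfies $\|x(i\tau_0)\|\ge2^i\|x(0)\|$ for all $i$.*

The proof repeatedly alters the plant in a direction that the data have not yet tested. For a set $\mathcal C$ of matrices $P=[F\ \ b]$, let $\mathcal C_r$ be its closed $r$-neighbourhood in the spectral norm.

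**Lemma 4.1.** *Let $\mathcal C$ be compact, let $r,\eta>0$, and suppose that $\mathcal C_r$ consists of controllable single-input pairs. There is $\tilde\eta>0$ with the following property. Let $P\in\mathcal C$, let $z_-\ne0$ satisfy $|h_PPz_-|\ge\eta\|z_-\|$, let $q\perp z_-$ be a unit vector, and let $z=(Pz_-,\omega)$ with any $\omega\in\mathbb R$. Then, for some $\|p\|\le r$, the matrix $\tilde P=P+pq'$ satisfies $|h_{\tilde P}\tilde Pz|\ge\tilde\eta\|z\|$.*

**Proof of Proposition 4.1.** *Step 1: The modes.* Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Define $F_0$ by $F_0\mathbf e_i=\mathbf e_{i+1}/2$ for $i<n$ and $F_0\mathbf e_n=0$. Let

$$\mathcal C=\big\{[\,QF_0Q'\ \ \ Q(\mathbf e_1-\gamma F_0\mathbf e_1)\,]:\ Q\text{ orthogonal},\ \gamma\in[0,1]\big\}.$$

This is a compact set of controllable pairs. Fix $r\in(0,1/4]$ such that $\mathcal C_r$ also consists of controllable pairs. For a constant $G\ge1$ chosen below, let $\Theta$ consist of all pairs

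$$(F+\varphi\,b\zeta',\ b\psi'),\qquad[F\ \ b]\in\mathcal C_r,\quad\|\zeta\|=1,\quad(\varphi-G)^2+\|\psi\|^2=G^2,\quad\varphi\le G,$$

where $\zeta\in\mathbb R^n$, $\psi\in\mathbb R^m$ and $\varphi\in\mathbb R$. These constraints imply $0\le\varphi\le\|\psi\|$. Take $K=-\varphi\psi\zeta'/\|\psi\|^2$, or $K=0$ if $\psi=0$. The closed-loop matrix is then $F$, and $\|F\|\le3/4$. This proves property 1.

A mode with $\psi\ne0$ is controllable. Every mode acts as

$$x(k+1)=Pz(k),\qquad P=[F\ \ b],\quad z(k)=(x(k),\omega(k)),\quad\omega(k)=\varphi\zeta'x(k)+\psi'u(k).$$

*Step 2: The first $m$ steps.* Fix the history up to a multiple of $\tau_0$, relabel that time as $0$, and write $x(0)=R\zeta$ with $R>0$ and $\|\zeta\|=1$. Let $u(0),\dots,u(m-1)$ be the inputs that the controller returns when shown $x(k)=G^kx(0)$.

Choose $(\varphi-G,\psi)\in\mathbb R^{m+1}$ of length $G$, with nonpositive first entry, orthogonal to the $m$ vectors $(G^kR,u(k))$. Then $\psi\ne0$, and $z(k)=G^kR\,(\zeta,G)$ for $k<m$.

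Let $P_0\in\mathcal C$ correspond to $Q\mathbf e_1=\zeta$ and $\gamma=1/G$. Then $P_0(\zeta,G)=G\zeta$, so $P_0$ does produce $x(k)=G^kx(0)$ for $k\le m$. Its state matrix is nilpotent, so $K_{P_0}=0$ and

$$|h_{P_0}P_0z(m-1)|=G^mR\ge\tfrac12\|z(m-1)\| .$$

*Step 3: The next $n$ steps.* Put $\eta_0=1/2$. For $j=1,\dots,n$ and $k=m-1+j$, proceed as follows. The matrix $P_{j-1}$ produces the data up to $x(k)$, and the controller then determines $z(k)$.

Choose a unit vector $q\in\mathbb R^{n+1}$ orthogonal to the $j\le n$ vectors $z(m-1),\dots,z(k-1)$. It is orthogonal to all earlier samples as well. Apply Lemma 4.1 to $\mathcal C_{(j-1)r/n}$, with radius $r/n$ and $z_-=z(k-1)$. This gives $P_j=P_{j-1}+pq'\in\mathcal C_{jr/n}$, which produces the same past data and satisfies

$$|h_{P_j}P_jz(k)|\ge\eta_j\|z(k)\| .$$

Moreover $\|z(k)\|\ge\|x(k)\|\ge\eta_{j-1}\|z(k-1)\|/c$. The constants $\eta_j>0$ and $c$ depend only on $\mathcal C$ and $r$.

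Use the mode given by $P_n,\zeta,\varphi,\psi$ on the whole interval $[0,\tau_0)$. By (1),

$$|g_{P_n}x(\tau_0)|=|h_{P_n}x(m+n)|\ge G^mR/c .$$

Hence $\|x(\tau_0)\|\ge G^m\|x(0)\|/c$, with $c$ independent of $G$. Fix $G$ with $G^m\ge2c$, and repeat the construction in every period. ∎

The construction may use a new mode in each period, so it does not show that $2n+m$ is necessary for a fixed finite set of modes. It does show that, at dwell time $2n+m-1$, every controller has overshoot at least $2^M$ on some $M$ controllable modes from this fixed bounded set.

### 4.2 The offset cannot be removed

**Proposition 4.2.** *Let $n=2$ and $m=1$, and let the state be measured. Suppose that a controller renders the system $x(k+1)=(0,u(k))'+d(k)$ ISpS. Then for all $R>0$ and $\tau\ge1$ there is a set $\Theta$ of two controllable modes such that some noise-free closed-loop trajectory of $\mathcal P(\Theta,\tau)$ has $\|x(k)\|\ge R$ for all $k$.*

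**Proof.** Put $S=12^\tau R$. By ISpS there is $M>0$ such that the state of the given system is bounded by $M$ whenever $\|x(0)\|\le S$, $\|d\|\le S$ and $v=0$. Let $\varepsilon=R/(4M)$, and take the two controllable modes

$$x_1(k+1)=a\,x_1(k)+\varepsilon x_2(k),\qquad x_2(k+1)=u(k),\qquad a\in\{2,\tfrac12\}.$$

Start at $x(0)=(R,0)'$. At each multiple of $\tau$, select $a=2$ if $|x_1|\le4^\tau R$, and $a=1/2$ otherwise.

Suppose that $R\le|x_1(j)|\le S$ for all $j\le k$. The data up to time $k$ are also produced by the given system with $d(j)=(x_1(j+1),0)'$. Hence $|x_2(k)|\le M$, and $\varepsilon|x_2(k)|\le|x_1(k)|/4$. The next step therefore multiplies $|x_1|$ by a factor in $[1,3]$ if $a=2$, and by a factor in $[1/4,1]$ if $a=1/2$. By the selection rule, $|x_1(k+1)|\in[R,S]$. The claim follows by induction. ∎

The given system is stabilized by $u=0$. For $\tau\ge5$, each two-mode family above is robustly stabilizable by Theorem 3.2. So any controller with the property in Theorem 3.3 has arbitrarily large offsets on these families, even without noise. The argument uses one stable but uncontrollable system. It leaves open whether the offset can be avoided by a controller that need only handle controllable modes.

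## 5 Conclusions

For compact shift-invariant families of linear plants, exact and noisy data permit stabilization under the same conditions and at the same rates. With measured state and a compact set of modes, dwell time $2n+m$ makes knowledge of the modes and of the switching signal irrelevant to the infimal decay rate, and this number is sharp in general. Without knowledge of the family, state measurements still yield ISpS, but an offset remains. Estimating the smallest noise gain, and computing controllers that approach it, are open problems.

## Appendix A

### A.1 Proof of Lemma 3.1

If the state is measured, then $\|x(\ell)\|\le\|y(\ell)\|+\|v(\ell)\|$, and both properties are immediate.

Otherwise, put $\Phi(j)=A_{j-1}\cdots A_0$ and $\Phi(0)=I$. Suppose that $\|\xi\|=1$ and $C_j\Phi(j)\xi=0$ for all $j$. Under $\kappa$, the noise-free trajectories from $0$ and from $\xi$ have the same outputs and inputs, by induction. Their states differ by $\Phi(j)\xi$ and both tend to zero. Hence $\Phi(j)\xi\to0$.

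For an integer $M\ge1$, let $\mathcal O_M$ be the set of pairs $(\theta,\xi)$, with $\theta\in\mathcal P$ and $\|\xi\|=1$, for which some $j\in[1,M]$ satisfies

$$\|\Phi(j)\xi\|<\tfrac12\qquad\text{or}\qquad\|C_{j-1}\Phi(j-1)\xi\|>1/M .$$

These sets are open and increasing, and by the previous paragraph they cover all such pairs. By compactness, one of them contains all pairs. Fix this $M$.

Take any trajectory of (2), and put $\chi(k)=\|u(k)\|+\|y(k)\|+\|w(k)\|$. For every $t$ there is $j\in[1,M]$ with

$$\|x(t+j)\|\le\tfrac12\|x(t)\|+c\max_{t\le i<t+j}\chi(i).$$

This is clear if $x(t)=0$. Otherwise, apply the alternative above to the shifted sequence and $\xi=x(t)/\|x(t)\|$. In the first case, the inequality follows by variation of constants. In the second case, the formula for $y(t+j-1)$ gives $\|x(t)\|\le c\max_{t\le i<t+j}\chi(i)$, and the inequality follows again.

Chain these inequalities from $t=0$, and use the bounded growth of (2) at the intermediate times. With $\rho=2^{-1/M}$, this gives

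$$\|x(\ell)\|\le c\rho^\ell\|x(0)\|+c\sum_{j<\ell}\rho^{\ell-j}\chi(j).$$

So (4) holds with $a_\ell=c\rho^\ell$ and $N_\ell=c\sum_{j<\ell}\rho^{\ell-j}(\|u(j)\|+\|y(j)\|)$. On the trajectories in property 2, both $u$ and $y$ tend to zero, so $N_\ell\to0$. ∎

### A.2 Proof of Lemma 3.2

Let $\Omega=\mathcal P\times\{\|x(0)\|\le1\}$, which is compact. A *record* of length $k\ge0$ is a list

$$h=(y(0),u(0),\dots,y(k-1),u(k-1))$$

that some element of $\Omega$ produces without noise. Let $Y(h)$ be the set of noise-free outputs $y(k)$ of all such elements. It is nonempty and compact. If $y\in Y(h)$, then $(h,y,u)$ is a record for every $u$.

A trajectory is *$\delta$-close to $h$* if it comes from an element of $\Omega$, has $\|w\|\le\delta$ at all times, has the same first $k$ inputs as $h$, and has its first $k$ outputs within $\delta$ of those in $h$.

Call $h$ *winning* if there are $\delta>0$ and a decision tree with the following property. When started at time $k$ on any trajectory that is $\delta$-close to $h$, the tree reaches a leaf at a time $\ell\ge L$ with $N_\ell<1/8$. Here $N_\ell$ is evaluated on all data from time $0$. Since noise after the run is irrelevant, the lemma states that the empty record is winning.

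Call $y\in Y(h)$ *safe* if one of the following holds:

- (s1) $k\ge L$ and $N_k(h,y)<1/8$;
- (s2) $(h,y,u)$ is winning for some $u$.

*Step 1: If every $y\in Y(h)$ is safe, then $h$ is winning.* Assign a margin $\delta_y>0$ to each $y$. In case (s1), use the continuity of $N_k$ to choose it so that $N_k<1/8$ persists when each output moves by at most $\delta_y$. In case (s2), take the margin of the winning record.

Choose a rational open ball that contains $y$ and lies within distance $\delta_y$ of $y$. Finitely many of these balls, belonging to points $y_1,\dots,y_r$, cover $Y(h)$. Let $U$ be their union.

For small $\delta$, every trajectory that is $\delta$-close to $h$ has $y(k)\in U$. If not, take violating trajectories with $\delta\to0$, and pass to a subsequence whose elements of $\Omega$ converge. The limit produces $h$ without noise, and its next output lies outside the open set $U$. This contradicts $Y(h)\subset U$.

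Fix such a $\delta\le\min_i\delta_{y_i}$. Build a tree whose root has one edge for each of the $r$ balls. In case (s1), the edge ends at a leaf. In case (s2), it ends at the root of the tree for $(h,y_i,u)$, and that node is given the input $u$. A trajectory that follows such an edge is $\delta_{y_i}$-close to $(h,y_i,u)$. The resulting tree is finite and shows that $h$ is winning.

*Step 2: The empty record is winning.* Suppose that it is not. By Step 1, some $y(0)$ is not safe. Put $u(0)=\kappa_0(y(0))$. Since (s2) fails, the record $(y(0),u(0))$ is not winning.

Repeating this argument gives an infinite sequence of records whose inputs follow $\kappa$. Since (s1) fails at every stage, $N_k\ge1/8$ for all $k\ge L$.

The subsets of $\Omega$ that produce these records are nonempty, compact and nested, so they have a common point. This point generates a noise-free trajectory under $\kappa$ with $\liminf_kN_k\ge1/8$, contrary to Lemma 3.1. ∎

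### A.3 Proof of Lemma 3.3

Let $\mathcal P_*$ consist of the sequences in $\mathcal P(\Theta,\tau)$ with no switching instant smaller than $\tau$. A *policy* $\pi$ is a sequence of maps $(\theta_0,\dots,\theta_k)\mapsto u(k)$. For noise-free trajectories starting at $x$, define

$$W(x)=\inf_\pi\ \sup_{\theta\in\mathcal P_*}\ \sup_{k\ge0}\ \nu^{-k}\|x(k)\| .$$

For a fixed initial state, a scheduled controller defines a policy. So (a) gives $\|x\|\le W(x)\le c\|x\|$. Policies can be added and scaled, and (2) is linear. Hence $W$ is a norm.

Choose $\eta\in(0,1)$ with $\Lambda:=(1-\eta)(\mu/\nu)^\tau>1$. For $x=0$, take the zero trajectory. For $x\ne0$, take a policy with cost at most $\Lambda W(x)$, and let $(\xi,\bar u)$ be its trajectory under the constant mode $(A,B)$.

Let $j\ge\tau$. If $j$ copies of $(A,B)$ are followed by any sequence in $\mathcal P_*$, the result is again in $\mathcal P_*$. The continuation of the policy from time $j$ therefore shows that

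$$W(\xi(j))\le\nu^j\Lambda W(x)\le(1-\eta)\mu^jW(x).\qquad∎$$

### A.4 Proof of Lemma 3.4

Each relevant $j\le k$ excludes a proper, possibly empty, affine subspace of inputs. The complement of finitely many such subspaces is dense.

For the second statement, there is nothing to prove if $Z(k_1,k_1+n+m)=\mathbb R^{n+m}$. Otherwise $z(j)\in Z:=Z(k_1,j)$ for some $j\in[k_1,k_1+n+m)$. Since $u(j)$ is exciting, $\{x(j)\}\times\mathbb R^m\subset Z$. Thus $Z=X\times\mathbb R^m$, where $X=\operatorname{span}\{x(k_1),\dots,x(j-1)\}$ contains $x(j)$.

The active matrix $[A\ \ B]$ maps $Z$ onto $\operatorname{span}\{x(k_1+1),\dots,x(j)\}\subset X$. By induction, $z(k)\in Z$ for all $k\in[k_1,k_2)$. ∎

### A.5 Proof of Lemma 4.1

By homogeneity, assume that $\|z_-\|=1$. Put $x=Pz_-$ and $f(p)=K_{P+pq'}\,x$. By (1), $h_{\tilde P}\tilde Pz=\omega-f(p)$.

We first show that $f$ has a nonzero gradient at $p=0$. Write $P=[F\ \ b]$, $K=K_P$, $h=h_P$ and $M=F+bK$. Split $q=(q_x,q_\omega)$, and put $\tilde q'=q_x'+q_\omega K$. Let $\dot K$ be the derivative of $K_{P+tpq'}$ at $t=0$.

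The closed-loop matrix of the perturbed pair is nilpotent for all small $t$, and its derivative at $t=0$ is $p\tilde q'+b\dot K$. Differentiating the traces of its powers gives

$$\dot KM^jb=-\tilde q'M^jp,\qquad j=0,\dots,n-1 .$$

Since $(M,b)$ is controllable, $x=\pi(M)b$ for a polynomial $\pi$ of degree less than $n$. Hence $\dot Kx=-\tilde q'\pi(M)p$.

Because $hM=0$ and $hb=1$, we have $\pi(0)=hx\ne0$. As $M$ is nilpotent, $\pi(M)$ is invertible.

It remains to check that $\tilde q\ne0$. If $\tilde q=0$, then $q'=q_\omega[-K\ \ 1]=q_\omega hP$ with $q_\omega\ne0$. This gives $q'z_-=q_\omega hx\ne0$, contrary to $q\perp z_-$. So the gradient is nonzero.

The oscillation of $f$ on the ball $\|p\|\le r$ is therefore positive. It depends continuously on $(P,z_-,q)$, which ranges over a compact set. Hence it is at least some $2\eta_*>0$. Also $|f(p)|\le c$ and $\|x\|\le c$ uniformly. It follows that

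$$\max_{\|p\|\le r}|\omega-f(p)|\ge\max\{\eta_*,\,|\omega|-c\}\ge\tilde\eta\,(c+|\omega|)\ge\tilde\eta\|z\|$$

for a constant $\tilde\eta>0$ depending only on $\eta_*$ and $c$. ∎
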